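\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Int}{int}

\title{Linear and nonlinear sampling of convex functions on convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery in $L_p$, $1\le p<\infty$, of a bounded convex function on a
convex body in $\R^d$, $d\ge2$, from $n$ point values. On the cube, Bonito, Cohen,
Dahmen, DeVore, Petrova and Siegel found the sampling numbers up to logarithms. They
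asked about other domains, and about the best rate of linear methods. We find the exact
order of the linear sampling numbers, for every such $p$, on all polytopes and on all
bodies of positive affine surface area. We do the same for the nonlinear sampling
numbers, except that a logarithmic gap remains for $p=d$ on polytopes and for $p=d=2$ on
bodies of positive affine surface area. On the latter bodies the rates of the cube break
down at $p=d/(d-1)$ for nonlinear methods and at $p=(d+1)/(d-1)$ for linear ones, and a
logarithmic loss at the threshold is unavoidable. For an arbitrary convex body we give
upper and lower bounds that agree up to logarithms. The critical upper bounds rest on an
affine invariant inequality for the Hessian of a bounded convex function.
\end{abstract}

\section{Introduction}

\subsection{Sampling numbers}

Suppose that a function on $\Omega\subset\R^d$ is known to belong to a model class $\cK$
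and may be evaluated at $n$ sites, fixed in advance. The smallest error that can be
guaranteed in $L_p=L_p(\Omega)$ is the \emph{sampling number}
\[
\rho_n(\cK)_{L_p}:=\inf_{x^1,\dots,x^n\in\Omega}\ \inf_{A:\R^n\to L_p}\ \sup_{f\in\cK}
\|f-A(f(x^1),\dots,f(x^n))\|_{L_p}.
\]
Allowing only linear maps $A$ gives the \emph{linear sampling number}
$\rho_n^\ell(\cK)_{L_p}$. For given sites, let $D$ be the supremum of $\|f-g\|_{L_p}$
over all $f,g\in\cK$ with the same data. The best error of an unrestricted map $A$ lies
between $D/2$ and $D$, so for $\rho_n$ it is enough to estimate $D$.

\subsection{Classes of convex functions and known rates}

Throughout, $d\ge2$ and $\Omega$ is a convex body, that is, a compact convex set with
nonempty interior. The class $\cB=\cB(\Omega)$ consists of the convex functions on
$\Omega$ with $|f|\le1$, and $\cL=\cL(\Omega)$ consists of its $1$-Lipschitz members. Put
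\[
r:=1+\frac1p,\qquad \tilde r:=1+\min\Big\{1,\frac dp\Big\}.
\]
For $\Omega=[0,1]^d$, $1<p<\infty$ and $\cK\in\{\cL,\cB\}$, the main result of Bonito,
Cohen, Dahmen, DeVore, Petrova and Siegel \cite[Theorems 2.2, 4.1 and 5.1]{BCD} is
\begin{equation}\label{known}
cn^{-\tilde r/d}\le\rho_n(\cK)_{L_p}\le Cn^{-\tilde r/d}(\log n)^{a},
\end{equation}
where $a=2/d$, $3/d$, $2/p$ for $p<d$, $p=d$, $p>d$, respectively. They also prove
$\rho_n^\ell(\cK)_{L_p}\le Cn^{-r/d}$. They show that this is sharp for $p=1,2$, and for
$p=\infty$ when $\cK=\cL$. Two questions are left open in \cite[\S7]{BCD}: the order of
$\rho_n^\ell$ for the other values of $p$, and the validity of the results on other domains.

The shape of the domain is known to affect metric entropy. By results of Gao and Wellner
\cite{GW}, the entropy numbers of $\cB$ in $L_p$, $p<\infty$, have order $n^{-2/d}$ on
polytopes. On the ball their order is $n^{-\min\{2/d,\,2/((d-1)p)\}}$ if $p\ne d/(d-1)$.
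Entropy estimates do not by themselves give upper bounds for recovery from point values
at the same rate, as \eqref{known} shows for $p>d$.

\subsection{Outline of the results}

We take up both questions. Our main result, Theorem \ref{T:curved}, concerns bodies of
positive affine surface area, which include all convex bodies with $C^2$ boundary. On
such a body, for $1\le p<\infty$, the numbers $\rho_n(\cB)_{L_p}$ and
$\rho_n^\ell(\cB)_{L_p}$ have the respective orders
\begin{equation}\label{rates}
\kappa_n:=\begin{cases}
n^{-2/d},&p<\frac d{d-1},\\[2pt]
\big(\frac{\log n}n\big)^{2/d},&p=\frac d{d-1},\\[2pt]
n^{-\frac2{(d-1)p}},&p>\frac d{d-1},
\end{cases}
\qquad
\kappa_n^\ell:=\begin{cases}
n^{-r/d},&p<\frac{d+1}{d-1},\\[2pt]
\big(\frac{\log n}n\big)^{2/(d+1)},&p=\frac{d+1}{d-1},\\[2pt]
n^{-\frac2{(d-1)p}},&p>\frac{d+1}{d-1}.
\end{cases}
\end{equation}
The one exception is $\rho_n$ for $p=d=2$, where our upper bound is larger by a factor
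$\log n$. The upper bounds hold on \emph{every} convex body of volume one, with
constants that depend only on $d$ and $p$.

We start in \S\ref{S:L} with the class $\cL$, which serves as the local model. On every
convex body we obtain
\begin{equation}\label{flat}
\rho_n^\ell(\cL)_{L_p}\asymp n^{-r/d}\quad(1\le p\le\infty),\qquad
\rho_n(\cL)_{L_p}\asymp n^{-\tilde r/d}\quad(p\ne d).
\end{equation}
The first relation answers the question on linear methods. The second comes from refining
the proof of \eqref{known}, and is needed to identify the logarithm in $\kappa_n$.

In \S\ref{S:B} we bound both sampling numbers of $\cB$, for $p<\infty$, on an arbitrary
convex body. The upper and lower bounds are expressed by volumes of Macbeath regions and
agree up to logarithms. On polytopes they show that \eqref{flat} also holds for $\cB$ when
$p<\infty$. The rates \eqref{rates} are proved in \S\ref{S:curved}, and \S\ref{S:end}
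lists what remains open.

We write $B$ for the closed Euclidean unit ball, $|S|$ for volume, $S^\circ$ for the polar
set, and $\log$ for $\log_2$. Constants $c,C$, and those implied by $\asymp$, depend on $d$
and $p$. Any dependence on $\Omega$ is indicated. We use John's ellipsoid theorem and two
of its consequences: $|S-S|\le C|S|$ for convex $S$ with nonempty interior, and
$|S||S^\circ|\asymp1$ for origin-symmetric convex bodies.

We also use \emph{Vitali's selection}. Suppose that $P(x)$, $x\in X$, are sets of positive
volume and that $t$ is a bounded positive function on $X$. Then there is a countable
disjoint subfamily $\{P(x_i)\}$ such that each $P(y)$ meets some $P(x_i)$ with
$t(y)\le2t(x_i)$. To obtain it, run through the dyadic ranges of $t$ in decreasing order,
each time enlarging the family to a maximal disjoint one.

\section{Sampling numbers of $\cL$}\label{S:L}

In this section constants may depend on $\Omega$.

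\begin{theorem}\label{T:L}
Let $\Omega$ be a convex body, $1\le p\le\infty$ and $n\ge2$. Then:

\noindent{\rm(i)} $\rho_n^\ell(\cL)_{L_p}\asymp n^{-r/d}$.

\noindent{\rm(ii)} If $p\ne d$, then $\rho_n(\cL)_{L_p}\asymp n^{-\tilde r/d}$.

\noindent{\rm(iii)} $cn^{-2/d}\le\rho_n(\cL)_{L_d}\le C(\log n/n)^{2/d}$.
\end{theorem}

Translating and dilating $\Omega$ only affects the constants. For the upper bounds we
assume $\Omega\subset[0,1]^d$ and use at most $Ch^{-d}$ sites, where $h=2^{-J}$ and
$J\ge1$. This suffices by monotonicity in $n$. In the analysis we extend each $f\in\cL$ to
the convex $1$-Lipschitz function $\min_{y\in\Omega}(f(y)+|x-y|)$ on $\R^d$.

\subsection{Linear recovery: the upper bound in (i)}

Let $I_h$ be multilinear interpolation on the uniform grid of spacing $h$. By
\cite[Lemma 2.4]{BCD}, $\|f-I_hf\|_{L_p([0,1]^d)}\le2dh^r$ for $f\in\cL([0,1]^d)$. This
applies to our extension divided by $1+\sqrt d$. On the grid cubes contained in $\Omega$
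we use $I_hf$. On each other cube that meets $\Omega$ we use the value of $f$ at one point
of the intersection. These other cubes have total volume at most $Ch$, and the error on
them is at most $\sqrt d\,h$. The total error is therefore at most $Ch^r$.

\subsection{Data sites for nonlinear recovery}

For each $m\ge2$ there is a set of $m$ points in the unit cube such that every open convex
subset of the cube that misses it has volume at most $C\log m/m$. This is
\cite[Proposition 4.2]{BCD}, and also follows from the $\e$-net theorem \cite{HW} applied
to ellipsoids. We call such a set, or a scaled copy, an \emph{$m$-net}. We superimpose nets
at all scales, in the spirit of the constructions of Danzer sets and dense forests in
\cite{SoW,Ts}.

\begin{lemma}\label{L:sites}
There is a set $\Lambda\subset\Omega$ with $\#\Lambda\le Ch^{-d}$ and
$\dist(x,\Lambda)\le\sqrt d\,h$ on $\Omega$ that has the following property. Every open
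convex $S\subset\Omega$ missing $\Lambda$ satisfies $|S|\le CJh^d$. If $S$ also contains a
ball of radius $\e h$, $0<\e\le1$, then $|S|\le Ch^d\log^3(2/\e)$.
\end{lemma}

\begin{proof}
For $1\le k\le J$ put a $\lceil2^{kd}/k^2\rceil$-net in each dyadic cube of side $2^kh$.
Add an $h^{-d}$-net of the unit cube, and one point of $\Omega$ from each dyadic cube of
side $h$ that meets $\Omega$. Discard the points outside $\Omega$. Since
$\sum k^{-2}<\infty$, only the last assertion needs proof.

An open convex subset of $\Omega$ that misses $\Lambda$ and has diameter at most $2^kh$
has volume at most $Ck^3h^d$. For $k\le J$ this holds because it meets at most $3^d$ cubes
of side $2^kh$. For $k>J$ it follows from the bound $CJh^d$. Now let $S$ contain a ball of
radius $\e h$, and let $U$ be the concentric open ball of radius $2^{k-1}h$. If
$S\not\subset U$, then $S\cap U$ contains a cone of volume $c\e^{d-1}2^kh^d$, so that
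$\e^{d-1}2^k\le Ck^3$. This fails for $k=\lceil C_1\log(2/\e)\rceil$ with $C_1$ large. For
that $k$ we have $S\subset U$, and the claim follows.
\end{proof}

\subsection{Nonlinear recovery: the upper bounds in (ii) and (iii)}

Let $f,g\in\cL$ agree on $\Lambda$. By comparing both with $\max\{f,g\}$ we may assume that
$e:=g-f\ge0$. We have $e\le C_0h$ with $C_0:=2\sqrt d$, which settles $p=\infty$. For
$x\in\Int\Omega$ with $e(x)>0$, fix a subgradient $\zeta_x\in\partial g(x)$ and set
\[
S(x):=\{y\in\Int\Omega:\ f(y)<g(x)+\zeta_x\cdot(y-x)\}.
\]
This set is open and convex, and it misses $\Lambda$ because $f<g$ on it. It contains all
$y\in\Int\Omega$ with $|y-x|<e(x)/2$, and hence a ball of radius $ce(x)$.

The idea of packing the polars of these sets is from \cite[\S4.3]{BCD}, where it is
applied to one level of $e$ at a time. The next lemma treats all levels together.

\begin{lemma}\label{L:pack}
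For every measurable $X\subset\{x\in\Int\Omega:e(x)>0\}$,
\[
\int_Xe^d\le C\sup_{x\in X}|S(x)|^2.
\]
\end{lemma}

\begin{proof}
Let $P(x):=\zeta_x+\frac14e(x)(S(x)-S(x))^\circ$. Then $P(x)\subset CB$ and
$|P(x)|\ge ce(x)^d/|S(x)|$. For $x,y\in X$ put
\[
D:=(\zeta_x-\zeta_y)\cdot(x-y)\ge0,\qquad\theta:=\frac{e(x)}{e(x)+D}.
\]
The concave function $z\mapsto g(x)+\zeta_x\cdot(z-x)-f(z)$ equals $e(x)$ at $x$. It is at
least $e(y)-D$ at $y$, because $g(x)\ge g(y)+\zeta_y\cdot(x-y)$. At $x+\theta(y-x)$ it is
thus at least $\theta e(y)>0$, so this point lies in $S(x)$.

Suppose that $\xi\in P(x)\cap P(y)$. The last fact and its symmetric version give
\[
(\xi-\zeta_x)\cdot(y-x)\le\tfrac14(e(x)+D),\qquad
(\xi-\zeta_y)\cdot(x-y)\le\tfrac14(e(y)+D).
\]
Adding them, we get $D\le(e(x)+e(y))/2$. If moreover $e(y)\le2e(x)$, then $\theta\ge1/3$,
and so $y\in x+3(S(x)-x)$. Vitali's selection with $t=e$ now gives disjoint sets $P(x_i)$
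such that
\[
\int_Xe^d\le\sum_i(2e(x_i))^d\,3^d|S(x_i)|\le C\sum_i|P(x_i)|\,|S(x_i)|^2 .
\]
Since $\sum_i|P(x_i)|\le C$, the lemma follows.
\end{proof}

\noindent{\bf Case $p=d$.} The two lemmas give $\int e^d\le CJ^2h^{2d}$, which is the upper
bound in (iii).

\medskip\noindent{\bf Case $p>d$.} Where $2^{-k-1}C_0h<e(x)\le2^{-k}C_0h$, Lemma
\ref{L:sites} gives $|S(x)|\le C(k+1)^3h^d$. Hence
\[
\int_\Omega e^p\le C\sum_{k\ge0}(2^{-k}h)^{p-d}(k+1)^6h^{2d}\le Ch^{p+d}.
\]

\noindent{\bf Case $p<d$.} Let $T\ge2$, $s:=T^{-d}h$ and
\[
\omega(x):=\max_{|z|\le s}\,[f(x+z)+f(x-z)-2f(x)].
\]
The bracket is a nonnegative, even, convex function of $z$. So $\omega$ is at most the sum
of the $d$ second differences of step $\sqrt d\,s$ in the coordinate directions. Each of
these has integral at most $2ds^2$ along any line in its direction. Thus
$\int_\Omega\omega\le Cs^2$, and the set
\[
Z:=\{x\in\Omega:\ \omega(x)>Th^2\ \text{ or }\ \dist(x,\partial\Omega)\le s\}
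\]
has volume at most $CT^{-d}$.

Let $x\in\Omega\setminus Z$ satisfy $e(x)>Th^2$, and let $\eta\in\partial f(x)$. For
$|z|\le s$,
\[
f(x+z)\le2f(x)-f(x-z)+Th^2<g(x)+\eta\cdot z.
\]
Hence $S(x)$ contains all such $x+z$ with $(\zeta_x-\eta)\cdot z\ge0$, and so it contains a
ball of radius $s/2$. By Lemma \ref{L:sites}, $|S(x)|\le Ch^d\log^3T$. Lemma \ref{L:pack},
applied to the set of these $x$, yields
\[
|\{e>Th^2\}|\le|Z|+CT^{-d}\log^6T\le CT^{-d}\log^6T.
\]
Integrating against $T^{p-1}dT$ gives $\int_\Omega e^p\le Ch^{2p}$.

\subsection{Lower bounds}

We prove the lower bounds in a localized form that will be used again for $\cB$. Let $\cS$
be the class of $1$-Lipschitz functions $\phi$ on $\R^d$, supported in $\Int B$, for which
$\phi+|x|^2/2$ is convex. Fix $\chi\in C_c^\infty(\Int B)$ with $0\le\chi\le1$ and $\chi=1$
on $\frac12B$. If $\eta$ is convex and $1$-Lipschitz, with $|\eta|\le2$ on $B$, the product
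rule gives $D^2(\chi\eta)\ge-CI$ in the sense of distributions. Therefore
$c\chi\eta\in\cS$.

Part (a) below localizes the examples of \cite[\S2.5]{BCD} and \cite{KNP}. Hinge functions,
which we use in part (b), enter the case $p=2$ in \cite{BCD} through a bound on Kolmogorov
widths from \cite{SX}. We argue pointwise instead, using a form of Radon inversion.

\begin{lemma}\label{L:local}
Let $X\subset B$ have $m\ge0$ points and let $1\le p\le\infty$. With $c=c(d,p)$:

\noindent{\rm(a)} There are $\phi,\tilde\phi\in\cS$ that agree on $X$ and satisfy
$\|\phi-\tilde\phi\|_{L_p(B)}\ge c(1+m)^{-\tilde r/d}$.

\noindent{\rm(b)} For any functions $b_y\in L_p(B)$, $y\in X$, there is $\phi\in\cS$ with
\[
\Big\|\phi-\sum_{y\in X}\phi(y)b_y\Big\|_{L_p(B)}\ge c(1+m)^{-r/d}.
\]
\end{lemma}

\begin{proof}
Take $h=c(1+m)^{-1/d}\le1/2$ with $c$ small. Then $\frac12B$ contains $m+1$ disjoint balls
$y_k+hB$ that miss $X$, and the set $Y:=\{x\in\frac12B:\dist(x,X)\ge h\}$ has volume at
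least $\frac12|\frac12B|$.

(a) The functions $0$ and $ch^2\sum_k\chi((x-y_k)/h)$ are at distance at least $ch^2$. The
functions $c\chi|x-y_1|$ and $c\chi\max\{h,|x-y_1|\}$ are at distance at least
$ch^{1+d/p}$. Both pairs lie in $\cS$ and agree on $X$.

(b) For $p=\infty$ this follows from (a), so let $p<\infty$. Let $\mu$ be the probability
measure on $B$ with density proportional to $(1-|\xi|^2)^{(d-1)/2}$. Its one-dimensional
marginals have the polynomial density $c(1-s^2)^{d-1}$ on $[-1,1]$. Choose
$q\in C_c^\infty(-1,1)$ with $q(0)=1$ that is orthogonal to all polynomials of degree at
most $2d-2$. This is possible because evaluation at $0$ is not a linear combination of
moments. Then
\begin{equation}\label{vanish}
\int q(\xi\cdot z)\,d\mu(\xi)=c\int_{-1}^1q(|z|s)(1-s^2)^{d-1}ds=0,\qquad|z|\ge1.
\end{equation}
Fix $x\in Y$, and let $\eta_{\xi,t}(y):=(\xi\cdot y-t)_+$. Since $|\xi\cdot x|+h\le1$,
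Taylor's formula gives
\[
q\Big(\frac{\xi\cdot(y-x)}h\Big)
=h^{-2}\int_{-1}^1q''\Big(\frac{t-\xi\cdot x}h\Big)\eta_{\xi,t}(y)\,dt .
\]
The error at $x$ for a function $\chi\eta$ is
$\lambda_x(\eta):=\eta(x)-\sum_{y\in X}\chi(y)b_y(x)\eta(y)$. Apply $\lambda_x$ to the last
identity in the variable $y$, and integrate with respect to $\mu$. By \eqref{vanish} the
left side becomes $1$, whatever the $b_y(x)$ are. H\"older's inequality on the right side
gives
\[
1\le Ch^{-1-1/p}\Big(\int\!\!\int_{-1}^1|\lambda_x(\eta_{\xi,t})|^p\,dt\,d\mu(\xi)\Big)^{1/p}.
\]
Raise this to the power $p$ and integrate over $x\in Y$. By Fubini's theorem some $(\xi,t)$
satisfies $\int_Y|\lambda_x(\eta_{\xi,t})|^pdx\ge ch^{p+1}$. Take $\phi=c\chi\eta_{\xi,t}$.
\end{proof}

To finish the proof of Theorem \ref{T:L}, we may now assume $B\subset\Omega$. Then
$c(|x|^2/2+\phi)\in\cL$ for all $\phi\in\cS$. Let $X$ be the set of sites in $B$. Part (a)
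gives the lower bounds in (ii) and (iii). Part (b) gives the one in (i), because $c\phi$ is
a difference of two members of $\cL$. \qed

\section{Sampling numbers of $\cB$ on an arbitrary convex body}\label{S:B}

The class $\cB$ is affine invariant, so we normalize $|\Omega|=1$. For $x\in\Int\Omega$ let
\[
M(x):=(\Omega-x)\cap(x-\Omega),\qquad u(x):=|M(x)|.
\]
The set $x+M(x)$ is the Macbeath region of $x$ \cite{Mac}. We divide $\Int\Omega$ into layers
\[
D_j:=\{x:\ 2^{-j-1}<u(x)\le2^{-j}\},\qquad w_j:=|D_j|,\qquad j\ge0.
\]
To treat both kinds of recovery at once, we let $(R_n,\sigma)$ stand for either of the pairs
\[
\big(\rho_n(\cB)_{L_p},\ p\tilde r/d\big),\qquad\big(\rho^\ell_n(\cB)_{L_p},\ pr/d\big).
\]
By the \emph{exceptional case} we mean the first pair with $p=d$. For real $m\ge0$ set
$\tau_j(m):=w_j(1+m2^{-j}/w_j)^{-\sigma}$, with $\tau_j:=0$ if $w_j=0$. Define
\[
\underline\tau_n:=\inf\ \sup_j\tau_j(m_j),\qquad\overline\tau_n:=\inf\ \sum_j\tau_j(m_j),
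\]
where both infima are over real $m_j\ge0$ with $\sum_jm_j\le n$.

\begin{theorem}\label{T:B}
Let $|\Omega|=1$, $1\le p<\infty$ and $n\ge2$. Outside the exceptional case,
\[
c\,\underline\tau_n\le R_n^p\le C\,\overline\tau_n .
\]
In the exceptional case the same holds with the right side multiplied by $\log^2n$. In all
cases $\overline\tau_n\le C\underline\tau_n\log n$. The constants depend only on $d$ and $p$.
\end{theorem}

\begin{cor}\label{C:poly}
If $\Omega$ is a polytope and $1\le p<\infty$, then Theorem \ref{T:L} holds with $\cB$ in
place of $\cL$, with constants depending on $\Omega$.
\end{cor}

\subsection{Geometry of Macbeath regions}

The covering facts in this subsection are classical \cite{ELR,BL}, and we include short
proofs. Let $\|\cdot\|_x$ be the norm with unit ball $M(x)$, and let
$K_x:=(\Omega-x)^\circ$. Then
\begin{equation}\label{norm}
\|z\|_x=\max_{\xi\in K_x}|\xi\cdot z|=\sup_\ell\frac{|\ell(x+z)-\ell(x)|}{\ell(x)},
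\end{equation}
where $\ell$ ranges over the affine functions that are positive on $\Int\Omega$. If
$\|y-x\|_x\le t<1$, then $|\ell(y)/\ell(x)-1|\le t$ for all such $\ell$, and so
\begin{equation}\label{stable}
(1-t)M(x)\subset M(y)\subset(1+t)M(x).
\end{equation}

Let $\xi_x$ be the centroid of $K_x$. Minkowski's inclusion
$\xi_x-K_x\subset d(K_x-\xi_x)$ gives $M(x)^\circ\subset K_x-K_x\subset(d+1)(K_x-\xi_x)$.
Hence
\begin{equation}\label{centroid}
\xi_x+\tfrac1{d+1}M(x)^\circ\subset K_x\subset M(x)^\circ,\qquad|K_x|\asymp1/u(x).
\end{equation}
Let $v(x)$ be the least volume cut from $\Omega$ by a closed halfspace containing $x$. By
\eqref{centroid}, every $z\in\Omega-x$ with $\xi_x\cdot z\ge0$ has $\|z\|_x\le d+1$.
Together with the symmetry of $M(x)$, this gives
\begin{equation}\label{uv}
u/2\le v\le(d+1)^du.
\end{equation}

Let $E_x$ be the John ellipsoid of $\frac18M(x)$, so that
$E_x\subset\frac18M(x)\subset\sqrt d\,E_x$. We call $Q_x:=x+E_x$ the \emph{cell} with center
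$x$, and put $Q_x^*:=x+4E_x$. We fix an affine map $\Phi_x$ of $B$ onto $Q_x$. By
\eqref{stable},
\begin{equation}\label{cell}
\|\cdot\|_y\asymp\|\cdot\|_x\quad\text{and}\quad u(y)\asymp|Q_x|,\qquad y\in Q_x^*.
\end{equation}
For centers $x_i$ we write $Q_i$, $Q_i^*$ and $\Phi_i$.

\begin{lemma}\label{L:cover}
{\rm(a)} There is a countable family of cells $Q_i$ covering $\Int\Omega$ such that no
point lies in more than $C$ of the sets $Q_i^*$.

\noindent{\rm(b)} For each $j$ there are at least $c2^jw_j$ disjoint cells with centers in
$D_j$.
\end{lemma}

\begin{proof}
If $t\le1/2$ and $y+tM(y)$ meets $x+tM(x)$, then \eqref{stable} gives $M(y)\subset3M(x)$,
and so $y\in x+4tM(x)$.

For (a), take a maximal disjoint family of sets $x_i+tM(x_i)$ with $t=1/(32\sqrt d)$. The
cells $Q_i$ then cover $\Int\Omega$. If $y\in Q_i^*$, the set $x_i+tM(x_i)$ has volume at
least $cu(y)$ and lies in $y+2M(y)$. This bounds the overlap.

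For (b), take a maximal disjoint family of cells with centers $x_i\in D_j$. The sets
$x_i+\frac12M(x_i)$ cover $D_j$, and each has volume at most $2^{-j}$.
\end{proof}

For the lower bounds we need one function that is uniformly convex on all cells of a layer.
We build it from $x\mapsto|K_x|$, the function behind the Santal\'o regions of \cite{MW} and
the universal barrier of \cite{NN}.

\begin{lemma}\label{L:F}
For each $j\ge0$ there is $F_j\in\cB$, smooth on $\Int\Omega$, such that
$D^2F_j(y)[z,z]\ge c\|z\|_y^2$ for all $z\in\R^d$ and all $y$ in any cell with center in
$D_j$.
\end{lemma}

\begin{proof}
If $h_\Omega$ is the support function of $\Omega$, then
\[
G(y):=|K_y|=\frac1d\int_{\partial B}(h_\Omega(\theta)-\theta\cdot y)^{-d}\,d\theta .
\]
Let $\mu_k$ be the mean of $(\xi\cdot z)^k$ over $\xi\in K_y$. Differentiation under the
integral gives $\nabla G\cdot z=(d+1)G\mu_1$ and $D^2G[z,z]=(d+1)(d+2)G\mu_2$. Since
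$\mu_1^2\le\mu_2$, the function $\psi:=G^{-1/(d+2)}$ satisfies
\[
-\frac{D^2\psi[z,z]}\psi=(d+1)\Big(\mu_2-\frac{(d+1)(d+3)}{(d+2)^2}\mu_1^2\Big)
\ge\frac{d+1}{(d+2)^2}\,\mu_2 .
\]
If $\xi^*$ maximizes $|\xi\cdot z|$ on $K_y$, then $|\xi\cdot z|\ge\frac12\|z\|_y$ on
$\frac34\xi^*+\frac14K_y\subset K_y$. Hence $\mu_2\ge c\|z\|_y^2$.

Define $F_j:=\exp(-2^{j/(d+2)}\psi)$ in the interior and $F_j:=1$ on the boundary. Then
$D^2F_j\ge-2^{j/(d+2)}F_jD^2\psi\ge0$, and $F_j\in\cB$. On the cells in question
$2^{j/(d+2)}\psi\asymp1$, by \eqref{centroid} and \eqref{cell}. This gives the stated bound.
\end{proof}

\subsection{Upper bounds in Theorem \ref{T:B} and Corollary \ref{C:poly}}

Fix the cover of Lemma \ref{L:cover}(a). For $f\in\cB$ let
\[
a_i(f):=\inf_{\ell\ \rm affine}\|f\circ\Phi_i-\ell\|_{L_\infty(2B)}\le1.
\]

\begin{lemma}\label{L:alloc}
If $n_i\ge0$ are integers with $(d+2)\sum_in_i\le n$, then
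\[
R_n^p\le C\sup_{f\in\cB}\sum_{n_i\ge1}|Q_i|\,a_i(f)^p\,n_i^{-\sigma}+C\sum_{n_i=0}|Q_i|.
\]
In the exceptional case $n_i^{-\sigma}$ is to be replaced by $n_i^{-2}\log^2(2n_i)$.
\end{lemma}

\begin{proof}
If $n_i\ge1$, take the $n_i$ sites provided by Theorem \ref{T:L} for $\cL(B)$, together with
the $d+1$ vertices of a fixed simplex in $B$. Map them into $Q_i$ by $\Phi_i$. Let $\ell_i$
be the affine interpolant of $f\circ\Phi_i$ at these vertices. It depends linearly on the
data, and $|f\circ\Phi_i-\ell_i|\le Ca_i(f)$ on $2B$. By convexity,
\[
(f\circ\Phi_i-\ell_i)|_B\in Ca_i(f)\,\cL(B).
\]

For linear recovery, apply the linear method for $\cL(B)$ to this function and add $\ell_i$.
The $p$-th power of the error on $Q_i$ is at most $C|Q_i|a_i(f)^pn_i^{-\sigma}$. On cells
with $n_i=0$ use the approximation $0$. At each point of $\Int\Omega$ use the first cell
that contains it.

For nonlinear recovery, let $f,g\in\cB$ have the same data. They then have the same
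$\ell_i$. So Theorem \ref{T:L} bounds $\|f-g\|^p_{L_p(Q_i)}$ by
$C|Q_i|\max\{a_i(f),a_i(g)\}^pn_i^{-\sigma}$, with the stated change if $p=d$. On the other
cells $|f-g|\le2$. Now sum over $i$.
\end{proof}

Given $m_j\ge0$ with $\sum_j m_j\le n$, let $\lambda:=m_j/w_j$ on each $D_j$ of positive
volume, and put $n_i:=\lfloor c\int_{Q_i}\lambda\rfloor$. By bounded overlap, Lemma
\ref{L:alloc} applies if $c$ is small. Using $a_i\le1$, Jensen's inequality and
\eqref{cell}, we obtain
\begin{equation}\label{upper}
R_n^p\le C\sum_i|Q_i|\Big(1+\int_{Q_i}\lambda\Big)^{-\sigma}
\le C\sum_i\int_{Q_i}(1+|Q_i|\lambda)^{-\sigma}
\le C\int_\Omega(1+u\lambda)^{-\sigma}\le C\sum_j\tau_j(m_j).
\end{equation}
In the exceptional case there is a further factor $\log^2n$, because $n_i\le n$. This
proves the upper bound in Theorem \ref{T:B}.

For a polytope, B\'ar\'any and Larman \cite{BL} proved that
$|\{v\le t\}|\le C_\Omega\,t\log^{d-1}(2/t)$ for $0<t\le1$. By \eqref{uv},
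$w_j\le C_\Omega(1+j)^{d-1}2^{-j}$. We always have
\begin{equation}\label{tau}
\tau_j(m)\le\min\{w_j,\ w_j^{1+\sigma}2^{j\sigma}m^{-\sigma}\}.
\end{equation}
The choice $m_j=\frac12n(1+j)^{-2}$ therefore gives
$\overline\tau_n\le C_\Omega n^{-\sigma}$. This proves the upper bounds in Corollary
\ref{C:poly}. Its lower bounds follow from $\cL\subset\cB$.

\subsection{Lower bound in Theorem \ref{T:B}}

Fix $n$ sites and a recovery map, linear if $R_n=\rho_n^\ell(\cB)_{L_p}$, with worst case
error $\e$ on $\cB$. For each $j$ with $w_j>0$, take disjoint cells $Q_1,\dots,Q_N$ with
centers in $D_j$, where $N\ge c2^jw_j$. Let $n_i$ be the number of sites in $Q_i$, and let
$m_j:=\sum_{i\le N}n_i$. Put $m_j:=0$ if $w_j=0$. By \eqref{cell} each site is counted for
boundedly many $j$, so $\sum_jm_j\le C_1n$.

Now fix $j$. By Lemma \ref{L:F}, $D^2(F_j\circ\Phi_i)\ge cI$ on $B$. Since convexity is a
local property, there is $c_0>0$ such that
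\begin{equation}\label{family}
\tfrac12F_j+c_0\sum_{i=1}^N\phi_i\circ\Phi_i^{-1}\in\cB
\qquad\text{for all }\phi_1,\dots,\phi_N\in\cS .
\end{equation}
We claim that
\begin{equation}\label{lower}
\e^p\ge c\,2^{-j}\sum_{i=1}^N(1+n_i)^{-\sigma}.
\end{equation}
For nonlinear recovery, use a pair from Lemma \ref{L:local}(a) in each cell. This gives two
functions \eqref{family} with the same data, and \eqref{lower} follows.

For linear recovery, let $\cE$ be the linear operator that maps a function to its recovery
error. By Lemma \ref{L:local}(b) there are functions $g_i=c_0\phi_i\circ\Phi_i^{-1}$ with
\[
\|\cE g_i\|^p_{L_p(Q_i)}\ge c2^{-j}(1+n_i)^{-\sigma}.
\]
Each sum $\sum_i\pm g_i$ is a difference of two functions \eqref{family}, so
$\|\sum_i\pm\cE g_i\|_{L_p}\le2\e$. At a point $x\in Q_k$, the average of
$|\sum_i\pm\cE g_i(x)|^p$ over all signs is at least $|\cE g_k(x)|^p$, by Jensen's
inequality. Integrating over the disjoint cells gives \eqref{lower}.

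By convexity of $t\mapsto(1+t)^{-\sigma}$, \eqref{lower} implies
\[
\e^p\ge c2^{-j}N(1+m_j/N)^{-\sigma}\ge c\,\tau_j(m_j/C_1).
\]
This holds for all $j$, so $\e^p\ge c\,\underline\tau_n$.

It remains to compare $\underline\tau_n$ with $\overline\tau_n$. After a volume preserving
affine map, $cB\subset\Omega\subset CB$. Since $u(x)\ge c\dist(x,\partial\Omega)^d$, we get
$\sum_{j>J}w_j\le C2^{-J/d}$. In particular $w_j\ge c$ for some $j\le C$, and so
$\underline\tau_n\ge cn^{-\sigma}$. Also
$\overline\tau_n\le(J+1)\underline\tau_n+C2^{-J/d}$ for every $J$. Taking
$J=\lceil d\sigma\log n\rceil$ completes the proof of Theorem \ref{T:B}. \qed

\section{Sharp rates for $\cB$ on curved bodies}\label{S:curved}

The affine surface area ${\rm as}(\Omega)$ is the integral over $\partial\Omega$ of the
$(d+1)$-st root of the Gauss curvature, which exists almost everywhere. It is positive if
$\partial\Omega$ is $C^2$. Recall the rates $\kappa_n$ and $\kappa_n^\ell$ from
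\eqref{rates}.

\begin{theorem}\label{T:curved}
Let $|\Omega|=1$, $1\le p<\infty$ and $n\ge2$.

\noindent{\rm(i)} With $C$ depending only on $d$ and $p$,
\[
\rho_n^\ell(\cB)_{L_p}\le C\kappa_n^\ell,\qquad
\rho_n(\cB)_{L_p}\le C\begin{cases}\kappa_n,&(d,p)\ne(2,2),\\
\kappa_n\log n,&(d,p)=(2,2).\end{cases}
\]

\noindent{\rm(ii)} If ${\rm as}(\Omega)>0$, then
$\rho_n^\ell(\cB)_{L_p}\ge c\kappa_n^\ell$ and $\rho_n(\cB)_{L_p}\ge c\kappa_n$, where $c>0$
depends on $d$, $p$ and $\Omega$.
\end{theorem}

Set
\[
\beta:=\frac2{d+1},\qquad\gamma:=1-\beta=\frac{d-1}{d+1},\qquad
\sigma_*:=\frac\beta\gamma=\frac2{d-1}.
\]
The exponent $\sigma$ increases with $p$. It equals $\sigma_*$ at $p=\frac d{d-1}$ for
nonlinear recovery and at $p=\frac{d+1}{d-1}$ for linear recovery. In both cases the $p$-th
power of the rate in \eqref{rates} is
\begin{equation}\label{goal}
n^{-\min\{\sigma,\sigma_*\}}\quad\text{if }\sigma\ne\sigma_*,\qquad
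(\log n/n)^{\sigma_*}\quad\text{if }\sigma=\sigma_*.
\end{equation}

When $\sigma=\sigma_*$, the upper bound of Theorem \ref{T:B} loses a logarithm, because it
allows $a_i(f)\asymp1$ in all layers at once. The next inequality shows that the layers
share a common budget. For smooth convex $f$ define
\[
H_f(x):=\max_{z\in M(x)}D^2f(x)[z,z].
\]

\begin{prop}\label{P:hess}
Let $\Omega$ be a convex body of any volume, and let $f$ be smooth and convex on
$\Int\Omega$ with $|f|\le1$. Then, with $C$ depending only on $d$,
\[
\int_\Omega H_f(x)\,u(x)^{-\beta}\,dx\le C|\Omega|^{\gamma}.
\]
\end{prop}

We first deduce the theorem, and prove the proposition in \S\ref{SS:hess}.

\subsection{Upper bounds: proof of (i) in Theorem \ref{T:curved}}

Applied to $F_j$, the proposition recovers the classical bound
\begin{equation}\label{wet}
w_j\le C2^{-j\beta}.
\end{equation}
By \eqref{tau}, it follows that $\tau_j(m)\le C2^{j\gamma(\sigma-\sigma_*)}m^{-\sigma}$. We
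leave the exceptional case until the end.

\medskip\noindent{\bf Case $\sigma<\sigma_*$.} Take $m_j=\frac12n(1+j)^{-2}$ in
\eqref{upper}. This gives $R_n^p\le Cn^{-\sigma}$.

\medskip\noindent{\bf Case $\sigma>\sigma_*$.} Choose $J$ with $2^{J\gamma}\asymp n$. Take
$m_j=\frac12n(1+J-j)^{-2}$ for $j\le J$ and $m_j=0$ for $j>J$. Then \eqref{upper} gives
\[
R_n^p\le C2^{J\gamma(\sigma-\sigma_*)}n^{-\sigma}+C2^{-J\beta}\le Cn^{-\sigma_*}.
\]

\noindent{\bf Case $\sigma=\sigma_*$.} We first show that the cover of Lemma
\ref{L:cover}(a) satisfies
\begin{equation}\label{budget}
\sum_i|Q_i|^\gamma a_i(f)\le C,\qquad f\in\cB.
\end{equation}
Dilating about an interior point and mollifying, we can approximate $f$ locally uniformly
in $\Int\Omega$ by smooth members of $\cB$. By Fatou's lemma we may thus assume that $f$ is
smooth. Let $g\ge0$ be $f\circ\Phi_i$ minus its tangent plane at $0$. By convexity, $g$ is
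subharmonic and $g(y)\le y\cdot\nabla g(y)$. The Poisson formula, the divergence theorem and
\eqref{cell} give
\[
a_i(f)\le\max_{2B}g\le C\int_{\partial(4B)}g\le C\int_{4B}\Delta g
\le\frac C{|Q_i|}\int_{Q_i^*}H_f .
\]
So $|Q_i|^\gamma a_i(f)\le C\int_{Q_i^*}H_fu^{-\beta}$. Bounded overlap and Proposition
\ref{P:hess} yield \eqref{budget}.

By \eqref{cell}, \eqref{wet} and bounded overlap, at most $C2^{j\gamma}$ cells of the cover
have their center in $D_j$. Fix $J\ge1$. For such a cell let
$n_i:=\lceil2^{(J-j)\gamma}\rceil$ if $j\le J$, and $n_i:=0$ otherwise. Then
\[
\sum_in_i\le CJ2^{J\gamma},\qquad\sum_{n_i=0}|Q_i|\le C2^{-J\beta},\qquad
|Q_i|n_i^{-\sigma_*}\le C2^{-J\beta}|Q_i|^\gamma\quad\text{if }n_i\ge1 .
\]
Since $a_i(f)^p\le a_i(f)$, Lemma \ref{L:alloc} and \eqref{budget} give
$R_n^p\le C2^{-J\beta}$ whenever $n\ge CJ2^{J\gamma}$. For large $n$ we can take
$2^{J\gamma}\asymp n/\log n$, which gives the rate in \eqref{goal}. For bounded $n$ we use
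$R_n\le1$.

\medskip\noindent{\bf The exceptional case.} If $p=d\ge3$, we use
$n_i^{-2}\log^2(2n_i)\le Cn_i^{-3/2}$ in Lemma \ref{L:alloc}. Then \eqref{upper} holds
without a logarithm when $\sigma$ is replaced by $3/2>\sigma_*$, and the second case above
applies. If $p=d=2$, then $\sigma=\sigma_*$, and the third case applies with an extra factor
$\log^2n$ in the bound for $R_n^2$. \qed

\subsection{Lower bounds: proof of (ii) in Theorem \ref{T:curved}}

Here constants may depend on $\Omega$. Sch\"utt and Werner \cite{SW} proved for every convex
body that
\[
\lim_{t\to0}t^{-\beta}|\{v<t\}|=c_d\,{\rm as}(\Omega),\qquad c_d>0.
\]
By \eqref{uv}, $\sum_{j\ge J}w_j\asymp2^{-J\beta}$ for $J\ge0$. Hence there are $J_0$ and
$c>0$ such that any $J_0$ consecutive indices include one with $w_j\ge c2^{-j\beta}$. Call
such an index \emph{thick}. For thick $j$,
\[
\tau_j(m)\ge c2^{-j\beta}(1+m2^{-j\gamma})^{-\sigma}.
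\]
Let $\sum_jm_j\le n$. A thick $j<J_0$ gives $\tau_j(m_j)\ge cn^{-\sigma}$. A thick $j$ with
$2^{j\gamma}\asymp n$ gives $\tau_j(m_j)\ge cn^{-\sigma_*}$.

Now let $\sigma=\sigma_*$ and let $n$ be large. There are at least $c\log n$ thick indices
with $2^{j\gamma}\le\sqrt n$. One of them has $m_j\le Cn/\log n$, and for this index
\[
\tau_j(m_j)\ge c2^{-j\beta}\Big(\frac{2^{j\gamma}\log n}n\Big)^{\sigma_*}
=c\Big(\frac{\log n}n\Big)^{\sigma_*}.
\]
In all cases $\underline\tau_n$ is at least a constant times \eqref{goal}, and Theorem
\ref{T:B} completes the proof. \qed

\subsection{Proof of Proposition \ref{P:hess}}\label{SS:hess}

Both sides scale in the same way under affine maps, so we assume
$2B\subset\Omega\subset2dB$. Let $\delta=\delta(x):=\dist(x,\partial\Omega)$, which is the
inradius of $M(x)$. Let $s_1\ge\dots\ge s_d$ be the semi-axes of $E_x$. Then
\begin{equation}\label{axes}
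s_1\le C,\qquad s_d\asymp\delta,\qquad u(x)\asymp\delta\,s_1\cdots s_{d-1}.
\end{equation}
Given $A\ge1$, call $x$ \emph{round} if $A^{-1}\le s_l^2/\delta\le A$ for all $l<d$. Round
points are handled by integration by parts. The other points are covered by much smaller
convex bodies, in which the inequality is applied again.

\medskip\noindent{\bf Step 1: round points.} Let $\tilde H_f(x)$ be the maximum of
$D^2f(x)[z,z]$ over $z\in M(x)$ with $|z|^2\le\delta(x)$. At a round point,
$H_f\le CA\tilde H_f$, and $u^{-\beta}\le C_A/\delta$ by \eqref{axes}. So the round points
contribute at most a constant $C_A$, depending on $A$ and $d$, once we show that
\begin{equation}\label{round}
\int_\Omega\tilde H_f/\delta\le C.
\end{equation}
Approximate $\Omega$ by smooth convex bodies contained in its interior. The corresponding
integrands converge pointwise. By Fatou's lemma, it suffices to prove \eqref{round} when
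$\partial\Omega$ is smooth, $B\subset\Omega\subset2dB$, and $f$ is smooth up to the boundary.

Write $x=ty$ with $y\in\partial\Omega$ and $0<t<1$, and let $\nu$ be the outer unit normal
at $y$. Then $dx=t^{d-1}(y\cdot\nu)\,dt\,dS(y)$, with $y\cdot\nu\le2d$, and
$\delta(x)\ge1-t$. Every $z\in M(x)$ satisfies $|z\cdot\nu|\le2d(1-t)$. Splitting $z$ into
its tangential and normal parts and using $D^2f\ge0$, we get
\begin{equation}\label{split}
\tilde H_f/\delta\le2\big(\Delta f-D^2f[\nu,\nu]\big)+8d^2(1-t)\Delta f .
\end{equation}
The tangent plane of $f$ at $x$ is at most $1$ on $B$. So
$|\nabla f(x)|\le2+x\cdot\nabla f(x)$, and
\begin{equation}\label{ray}
\int_0^1|\nabla f(ty)|\,dt\le2+f(y)-\int_0^1f(ty)\,dt\le4 .
\end{equation}

Let $\mathcal H\ge0$ be the sum of the principal curvatures of $\partial\Omega$. The
quantity $\Delta f-D^2f[\nu,\nu]$ is the tangential divergence of $\nabla f$ on the closed
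surface $t\,\partial\Omega$. The divergence theorem on this surface and \eqref{ray} give
\[
\int_\Omega\big(\Delta f-D^2f[\nu,\nu]\big)
\le2d\int_0^1\!\!\int_{\partial\Omega}t^{d-2}\mathcal H(y)\,\nu\cdot\nabla f(ty)\,dS\,dt
\le8d\int_{\partial\Omega}\mathcal H\,dS .
\]
For the other term in \eqref{split}, Fubini's theorem and the ordinary divergence theorem give
\[
\int_\Omega(1-t)\Delta f=\int_0^1\!\!\int_{s\Omega}\Delta f\,dx\,ds
\le\int_{\partial\Omega}\int_0^1|\nabla f(sy)|\,ds\,dS\le4\int_{\partial\Omega}dS .
\]
The surface area and the integral of $\mathcal H$ are multiples of intrinsic volumes, which
are monotone under inclusion. They are therefore bounded by their values for $2dB$. This
proves \eqref{round}.

\medskip\noindent{\bf Step 2: the other points.} We claim that there are countably many
convex bodies $\Omega_k\subset\Omega$ such that
\begin{equation}\label{small}
\sum_k|\Omega_k|^\gamma\le CA^{-1/(d+1)},
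\end{equation}
and such that every point $x'$ that is not round satisfies $x'+M(x')\subset\Omega_k$ for
some $k$.

Define
\[
N(x):=\xi_x+\tfrac1{2d+2}M(x)^\circ,\qquad W(x):=x+\tfrac12M(x)+\delta(x)N(x).
\]
Adding normals to positions is Dudley's device \cite{Du}. The pairing of caps with their
polar counterparts is used to count Macbeath regions in \cite{AAFM}.

Since $N(x)\subset K_x\subset\delta^{-1}B$, we have $W(x)\subset\Omega+B$. The set $W(x)$
contains a translate of $c(E_x+\delta E_x^\circ)$, and hence an ellipsoid with semi-axes
$c(s_l+\delta/s_l)$. By \eqref{axes},
\[
|W(x)|\ge c\prod_{l<d}(s_l+\delta/s_l),\qquad
u(x)^\gamma\asymp\prod_{l<d}s_l^{d/(d+1)}(\delta/s_l)^{1/(d+1)} .
\]
Each factor of the second product is at most $\max\{s_l,\delta/s_l\}$. If $x$ is not round,
one of the factors is at most $A^{-1/(d+1)}$ times this maximum. For such $x$ we thus have
\begin{equation}\label{gain}
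u(x)^\gamma\le CA^{-1/(d+1)}|W(x)|.
\end{equation}

Suppose next that $W(x)$ meets $W(x')$, and that $\delta':=\delta(x')\le2\delta$. Then
\[
y+\delta\xi=y'+\delta'\xi'
\]
for some $y\in x+\frac12M(x)$, $y'\in x'+\frac12M(x')$, $\xi\in N(x)$ and $\xi'\in N(x')$.
Put $\ell(z):=1-\xi\cdot(z-x)$ and $\ell'(z):=1-\xi'\cdot(z-x')$. By \eqref{centroid},
$\xi+\frac1{2d+2}M(x)^\circ\subset K_x$. This means that
\begin{equation}\label{ell}
\|z-x\|_x\le(2d+2)\,\ell(z),\qquad z\in\Omega.
\end{equation}
In particular $\ell\ge0$ on $\Omega$, and likewise $\ell'\ge0$. By \eqref{norm},
$\ell(y)\le3/2$ and $\ell'(y')\le3/2$. Since
$(\delta\xi-\delta'\xi')\cdot(y'-y)=|y'-y|^2\ge0$, we have
\[
\delta\big(\ell(y')-\ell(y)\big)\le\delta'\big(\ell'(y')-\ell'(y)\big)
\le\tfrac32\delta'\le3\delta .
\]
So $\ell(y')\le9/2$. Using \eqref{norm} at $x'$, we get $\ell(x')\le2\ell(y')\le9$, and then
$\ell\le18$ on $x'+M(x')$. By \eqref{ell},
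\[
x'+M(x')\subset\Omega(x):=\Omega\cap\big(x+36(d+1)M(x)\big).
\]

Apply Vitali's selection, with $t=\delta$, to the sets $W(x)$ for which $x$ is not round.
Let $x_k$ be the selected points, and put $\Omega_k:=\Omega(x_k)$. The covering property has
just been shown. We have $|\Omega_k|\le Cu(x_k)$, and the $W(x_k)$ are disjoint subsets of
$(2d+1)B$. So \eqref{small} follows from \eqref{gain}.

\medskip\noindent{\bf Step 3: conclusion.} For $\e>0$ let
\[
I(\e):=\sup_{\Omega,f}\ |\Omega|^{-\gamma}\int_{\{u>\e|\Omega|\}}H_fu^{-\beta},
\]
where the supremum is over all $\Omega$ and $f$ as in the proposition. In our normalization,
$u(x)>\e|\Omega|$ forces $\delta(x)\ge c\e$. By \eqref{axes} all such points are round once
$A$ is large enough in terms of $\e$ and $d$. So $I(\e)<\infty$ by Step 1.

Now let $A$ be arbitrary. If $x'+M(x')\subset\Omega_k\subset\Omega$, then $x'$ has the same
Macbeath region in $\Omega_k$ as in $\Omega$. Thus $u(x')$ and $H_f(x')$ are the same for
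both bodies. Moreover, $u(x')>\e|\Omega|$ implies $u(x')>\e|\Omega_k|$. The points that are
not round therefore contribute at most $I(\e)\sum_k|\Omega_k|^\gamma$ to the truncated
integral. Steps 1 and 2 give
\[
I(\e)\le C_A+CA^{-1/(d+1)}I(\e).
\]
Choose $A$, depending only on $d$, so that $CA^{-1/(d+1)}\le1/2$. Then $I(\e)\le2C_A$.
Letting $\e\to0$ proves the proposition. \qed

\section{Concluding remarks}\label{S:end}

Whether nonlinear recovery helps depends on the domain. Consider $\cB$ with $p<\infty$. On a
polytope, Corollary \ref{C:poly} shows that linear methods have optimal order only for $p=1$.
On a body of positive affine surface area, Theorem \ref{T:curved} shows that they have
optimal order exactly when $p=1$ or $p>(d+1)/(d-1)$.

The comparison with entropy also changes. On the ball, the sampling numbers of $\cB$ have
the same order as the entropy numbers found in \cite{GW}, for every finite $p\ne d/(d-1)$.
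On a polytope they are larger by a power of $n$ when $d<p<\infty$.

Two gaps remain. The first is the order of $\rho_n$ at $p=d$. Our bounds differ by
$(\log n)^{2/d}$ for $\cL$ and for $\cB$ on polytopes, and by $\log n$ for $\cB$ on planar
bodies of positive affine surface area. By Lemma \ref{L:pack}, these factors would disappear
if $m$-nets existed with $C/m$ in place of $C\log m/m$. This is the problem of Danzer type
mentioned in \cite[\S4.1]{BCD}. The second gap is the factor of at most $C\log n$ between
$\underline\tau_n$ and $\overline\tau_n$, for bodies that have zero affine surface area and
are not polytopes.

\end{document}
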